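\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,dsfont}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sumJ}{\sum\nolimits^{J}}
\newcommand{\sumH}{\sum\nolimits^{H}}

\begin{document}
\setlength\parindent{0pt}
\setlength\parskip{4pt}
\centerline{{\Large Gaussian tails for the standard estimators in the Cox model}}

\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

We study the maximum partial likelihood estimator $\hat\beta_n$ and the Breslow estimator $\Lambda_n$ in the Cox model. Under exponential moment conditions of every order, their normalized errors are known to have bounded moments on an event whose probability tends to one. We prove that these errors are sub-Gaussian, outside an event of exponentially small probability, whenever the information matrix is finite and nonsingular. If the covariates have a finite second moment, the tail exponent of $\hat\beta_n$ is that of the limiting normal law and all moments converge. With five or more covariates, no weaker moment condition guarantees even the rate $n^{-1/2}$.

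\vskip 4mm
\noindent 1. INTRODUCTION

Let $X$ be an event time, $C\in[0,\infty]$ a censoring time and $Z\in\R^d$ a covariate vector, with $X$ and $C$ independent given $Z$. The data are $n$ independent copies $(T_i,\Delta_i,Z_i)$ of $(T,\Delta,Z)$, where $T=X\wedge C$ and $\Delta=\1_{\{X\le C\}}$. In the model of Cox (1972),
\[
\p(X>t\mid Z)=\exp\bigl(-\Lambda_0(t)e^{\beta_0'Z}\bigr),\qquad \Lambda_0(t)=\int_0^t\lambda_0(s)\,\dd s .
\]
We impose no regularity on $\lambda_0$. The information about $\beta_0$ in a direction $u\in\R^d$ is
\[
\sigma^2(u)=\int_0^\infty\inf_{a\in\R}\E\left[\1_{\{T\ge t\}}e^{\beta_0'Z}(u'Z-a)^2\right]\dd\Lambda_0(t)\in[0,\infty].
\]
With $|\cdot|$ the Euclidean norm, our assumptions are chosen from the following.
\begin{itemize}
\item[(B1)] $\sigma^2(u)>0$ for all $u\ne0$.
\item[(B2)] $\sigma^2(u)<\infty$ for all $u$.
\item[(B3)] $\E|Z|^2<\infty$.
\end{itemize}
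The function $\Phi(t)=\E[\1_{\{T\ge t\}}e^{\beta_0'Z}]$ is at most $1/\Lambda_0(t)$. So under (B2), for $\dd\Lambda_0$-almost every $t$, the infimum above is attained at $a=u'\bar z(t)$, where $\bar z(t)=\E[\1_{\{T\ge t\}}e^{\beta_0'Z}Z]/\Phi(t)$. We put $\bar z(t)=0$ where this is undefined. Hence
\[
\sigma^2(u)=u'\Sigma u,\qquad \Sigma=\E\left[\Delta\,(Z-\bar z(T))(Z-\bar z(T))'\right],
\]
and (B1)--(B2) say only that the usual information matrix $\Sigma$ is finite and nonsingular. Assumption (B3) implies (B2), because $\sigma^2(u)\le\E[\Delta(u'Z)^2]$.

The estimator $\hat\beta_n$ maximizes over $\R^d$ the partial likelihood $L$ of Cox (1975), and $\Lambda_0$ is estimated by the Breslow estimator $\Lambda_n$:
\[
L(\beta)=\prod_{i:\Delta_i=1}\frac{e^{\beta'Z_i}}{\sum_{j:T_j\ge T_i}e^{\beta'Z_j}},\qquad
\Lambda_n(t)=\sum_{i:T_i\le t}\frac{\Delta_i}{\sum_{j:T_j\ge T_i}e^{\hat\beta_n'Z_j}} .
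\]
We say that $\hat\beta_n$ exists if $L$ has a unique maximizer. Otherwise, $|\hat\beta_n|$ and the errors of both estimators are defined to be $+\infty$.

Asymptotic normality goes back to Tsiatis (1981) and Andersen and Gill (1982), and Hjort and Pollard (1993) weakened the conditions for it by using concavity. Motivated by global errors of isotonic hazard estimators, Durot and Musta (2019, Theorem 1) proved that for every $p\ge1$ there are events $E_n$ with
\begin{equation}\label{DM}
\p(E_n)\to1,\qquad \limsup_{n\to\infty}\E\left[\1_{E_n}n^{p/2}|\hat\beta_n-\beta_0|^p\right]<\infty .
\end{equation}
They also gave an analogue for $\Lambda_n$. They assume that $\lambda_0$ is continuous, that follow-up ends at a time $\tau_G$ with $\p(T=\tau_G)>0$, and that $\E[|Z|^{2q}e^{q\beta'Z}]$ is bounded near $\beta_0$ for every $q\ge1$. These conditions imply (B2), since they give $\sigma^2(u)\le\Lambda_0(\tau_G)\E[(u'Z)^2e^{\beta_0'Z}]<\infty$. Their proof inverts $\Sigma$, so it uses (B1) as well.

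Negri and Nishiyama (2017) obtain convergence of moments for $Z$-estimators, with the Cox model as an application. Their method needs a bounded parameter set and high moments of the score and the Hessian. Huang et al.\ (2013) prove exponential inequalities in the Cox model for bounded covariates, and Kuchibhotla (2018) bounds the error deterministically in terms of the score. For i.i.d.\ parametric models, Barnes and Dytso (2026) obtain sub-Gaussian bounds from tail conditions on derivatives of the log-likelihood, and Radavicius (1984) studies moderate deviations.

Under (B2) or (B3) the score need not have any moment of order above two, so bounds through the score cannot give \eqref{DM} for all $p$ on an event of the size we want. We work with likelihood ratios instead. Bounding their square roots by Hellinger quantities is the method of Ibragimov and Has'minskii (1981); see Dzhaparidze and Valkeila (1990) for filtered experiments. Chardon, Pathak and Zhivotovskiy (2026) use hyperplane arrangements and polynomial designs to study the likelihood ratio statistic in logistic regression. Both devices appear below, in the proofs of Lemma~\ref{large} and Theorem~\ref{counter} respectively. The latter also rests on the neighbourliness of the moment curve (Gale, 1963).

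In the next section we replace \eqref{DM} by a Gaussian tail bound that holds for every $n$ and has no logarithmic factor. We then identify its exponent, show that the assumptions cannot be relaxed on the scale of moments, and treat $\Lambda_n$.

\vskip 3mm
\noindent 2. MAIN RESULTS

The positive constants $c,K,\delta$ may change from line to line. They depend on the law of $(X,C,Z)$, and on $\epsilon$, $a$ or $\tau$ where these occur, but never on $n$, $x$ or $r$. We begin with the regression parameter.

\begin{theo}\label{main}
Assume (B1) and, if $d\ge2$, also (B2). There exist $c,K>0$ such that
\begin{equation}\label{tail}
\p\left(n^{1/2}|\hat\beta_n-\beta_0|\ge x\right)\le Ke^{-cx^2}\qquad\text{for all }n\ge1,\ 0\le x\le n^{1/2}.
\end{equation}
In particular, the event $E_n=\{|\hat\beta_n-\beta_0|\le1\}$ satisfies
\[
\p(E_n^c)\le Ke^{-cn},\qquad \sup_{n\ge1}\E\left[\1_{E_n}\exp\left(\tfrac c2\,n|\hat\beta_n-\beta_0|^2\right)\right]\le1+K .
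\]
\end{theo}

Thus the expectation in \eqref{DM} is at most $(K'p)^{p/2}$ for all $n$ and $p$, with a single event and a single constant $K'$. Because $\p(E_n^c)$ is exponentially small, all moments also stay bounded on the observable event $\{|\hat\beta_n|\le n\}$.

The exceptional event cannot be made essentially smaller. With probability $\p(\Delta=0)^n$ no failure is observed and $\hat\beta_n$ does not exist. Nor is it enough to exclude nonexistence. Take $Z$ uniform on $[0,1]$, $\beta_0=0$, $\lambda_0=1$, $C=1$ and $n\ge3$. Suppose that only subject 1 fails, that $s=Z_2-Z_1>0$, that $2s\le Z_1-Z_3\le3s$, and that all other covariates are below $Z_1$. Then $\hat\beta_n$ exists. For $\beta\ge0$ the score has the sign of $\sum_j(Z_1-Z_j)e^{\beta(Z_j-Z_1)}\ge2se^{-3s\beta}-se^{s\beta}$, so $\hat\beta_n\ge(\log2)/(4s)$. On this event $s$ has a subdensity of order $s$ near zero. Hence $\E[\hat\beta_n^2;\ \hat\beta_n\text{ exists}]=\infty$.

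With a second moment we obtain the exact exponent. Write $\|h\|=(h'\Sigma h)^{1/2}$.

\begin{theo}\label{sharp}
Assume (B1) and (B3). For every $\epsilon\in(0,1)$ there exist $\delta,K>0$ such that
\begin{equation}\label{sharptail}
\p\left(n^{1/2}\|\hat\beta_n-\beta_0\|\ge x\right)\le Ke^{-(1-\epsilon)x^2/2}\qquad\text{for all }n\ge1,\ 0\le x\le\delta n^{1/2}.
\end{equation}
Moreover, for every $0<a<1/2$ there exists $\delta>0$ such that, with $\xi\sim N(0,\Sigma^{-1})$,
\[
\E\left[\1_{\{\|\hat\beta_n-\beta_0\|\le\delta\}}f\bigl(n^{1/2}(\hat\beta_n-\beta_0)\bigr)\right]\to\E f(\xi)
\]
for all continuous $f$ with $f(u)=O(e^{a\|u\|^2})$. If $f$ grows at most polynomially, the event may be replaced by $\{|\hat\beta_n|\le n\}$.
\end{theo}

The constant $1/2$ is optimal in both statements, because $\|\xi\|^2$ has the $\chi^2_d$ law.

Large covariates increase the information, so one might expect (B2) to be superfluous, as it is for $d=1$. This is false.

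\begin{theo}\label{counter}
Let $d\ge5$ and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)=o(t^2)$ as $t\to\infty$. There is a model with $\beta_0=0$, $\lambda_0=1$, $C\le1$ and $\p(T=1)>0$, satisfying (B1) and $\E\,\omega(|Z|)<\infty$, in which $\hat\beta_n$ exists with probability tending to one but
\[
\limsup_{n\to\infty}\p\left(n^{1/2}|\hat\beta_n-\beta_0|>x\right)\ge\frac1{10}\qquad\text{for every }x>0 .
\]
\end{theo}

Since \eqref{DM} implies tightness, it fails in this model for every $p$ and every choice of events. For $d\ge5$, the second moment is therefore the exact moment condition on $|Z|$ for \eqref{DM}. We do not know whether (B2) can be dropped from Theorem~\ref{main} when $d=2,3,4$.

We turn to the Breslow estimator. No moment of $e^{\beta_0'Z}$ is required.

\begin{theo}\label{breslow}
Assume (B1) and (B2), and let $\tau<\infty$ satisfy $\p(T\ge\tau)>0$. There exist $c,K>0$ such that
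\[
\p\Bigl(n^{1/2}\sup_{t\in[0,\tau]}|\Lambda_n(t)-\Lambda_0(t)|\ge x\Bigr)\le Ke^{-cx^2}\qquad\text{for all }n\ge1,\ 0\le x\le n^{1/2}.
\]
\end{theo}

Moment bounds follow as in Theorem~\ref{main}, and the case $\tau=\tau_G$ contains Theorem 2 of Durot and Musta (2019).

Theorems~\ref{main} and~\ref{breslow} come from the following bound on the log partial likelihood ratio $\ell(h)=\log L(\beta_0+h)-\log L(\beta_0)$. It also gives an exponential tail for the likelihood ratio statistic.

\begin{lemma}\label{ratio}
Assume (B1) and (B2). There exist $\delta,c,K>0$ such that, for $n^{-1/2}\le r\le\delta$,
\[
\p\Bigl(\sup_{|h|=r}\ell(h)\ge0\ \text{ or }\ \sup_{|h|\le r}\ell(h)\ge nr^2\Bigr)\le Ke^{-cnr^2}.
\]
\end{lemma}

\vskip 3mm
\noindent 3. PROOFS

Put $w_i=e^{\beta_0'Z_i}$, $N_i(t)=\Delta_i\1_{\{T_i\le t\}}$ and $A_i(t)=w_i\Lambda_0(t\wedge T_i)$. Let $\F_t$ be generated by all $Z_i$, all $C_i$ and all $N_i(s)$ with $s\le t$. The $N_i-A_i$ are orthogonal martingales, and the risk set $R(t)=\{i:T_i\ge t\}$ is predictable. Let $t_1<t_2<\cdots$ be the observed failure times and $i_k$ the subject failing at $t_k$. For $G\subset\{1,\dots,n\}$ and $i\in G$, let
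\[
S(G;h)=\sum_{j\in G}w_je^{h'Z_j},\qquad \pi_i(G;h)=\frac{w_ie^{h'Z_i}}{S(G;h)} .
\]
Let $\mu(G;h)$ and $v(G;h)$ be the mean and covariance matrix of $(Z_i)_{i\in G}$ under $\pi(G;h)$; both are zero if $G$ is empty. We omit the argument $h$ when $h=0$. Inequalities between matrices refer to quadratic forms, and $I$ is the identity.

For a predictable family $J(t)\subset R(t)$, write $J_k=J(t_k)$ and let $\sumJ$ denote summation over those $k$ with $i_k\in J_k$. Define
\[
\ell_J(h)=\sumJ\log\frac{\pi_{i_k}(J_k;h)}{\pi_{i_k}(J_k)},\qquad U_J=\sumJ\bigl(Z_{i_k}-\mu(J_k)\bigr),
\]
\[
V_J=\sumJ v(J_k),\qquad \bar V_J=\int_0^\infty v(J(t))\,S(J(t))\,\dd\Lambda_0(t).
\]
Then $\ell=\ell_R$. The function $\ell_J$ is concave, with $\nabla\ell_J(0)=U_J$ and $-\nabla^2\ell_J(h)=\sumJ v(J_k;h)$. The vector $U_J$ is the terminal value of a local martingale with predictable variation $\bar V_J$, and $\bar V_J$ also compensates $V_J$. We use three standard facts.

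\emph{Tilting.} If $|h'(Z_j-z)|\le a$ for some $z$ and all $j\in G$, then $\pi_j(G;h)/\pi_j(G)\in[e^{-2a},e^{2a}]$. Since a variance is a minimal mean square,
\begin{equation}\label{tilt}
e^{-2a}v(G)\le v(G;h)\le e^{2a}v(G).
\end{equation}

\emph{Localization.} For every $r>0$,
\begin{equation}\label{local}
|\hat\beta_n-\beta_0|\ge r\quad\Longrightarrow\quad\max_{|h|=r}\ell(h)=\max_{|h|\le r}\ell(h)\ge0 .
\end{equation}
Indeed, if the two maxima differ, then by concavity the global maximizers form a nonempty convex subset of $\{|h|<r\}$. This set is a single point, since an analytic function that is constant on a segment is constant on the whole line.

\emph{Exponential supermartingales.} Let $\chi_i(t)>0$ be predictable and bounded by a finite $\F_0$-measurable variable. The Dol\'eans exponential of $\sum_i\int(\chi_i-1)\,\dd(N_i-A_i)$ is a nonnegative local martingale (Andersen et al., 1993, Chapter II). Hence
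\begin{equation}\label{super}
\E\Bigl[\prod_k\chi_{i_k}(t_k)\exp\Bigl(\sum_i\int_0^\infty(1-\chi_i)\,\dd A_i\Bigr)\Bigm|\F_0\Bigr]\le1 .
\end{equation}
Call $\chi$ \emph{admissible} if $\sum_{i\in R(t)}\pi_i(R(t))\chi_i(t)\le1$ for all $t$. In that case $\E[\prod_k\chi_{i_k}(t_k)\mid\F_0]\le1$. For example, $\E e^{\ell_J(h)}\le1$. We sometimes specify only $\chi_i(t_k)$, as a function of $\F_0$ and $R_1,i_1,\dots,R_{k-1},i_{k-1},R_k$. The predictable process is then obtained by substituting $R(t)$ for $R_k$ whenever exactly $k-1$ failures precede $t$.

The first step is a lower bound for the information carried by moderate covariates.

\begin{lemma}\label{info}
Let $z:[0,\infty)\to\R^d$ be measurable, let $J^b(t)=\{i\in R(t):|Z_i-z(t)|\le b\}$, and let $\eta\in(0,1)$. Under (B1) and (B2) there exist $b_0\ge1$ and $c,K>0$ such that, with probability at least $1-Ke^{-cn}$,
\[
\bar V_{J^b}\ge(1-\eta)n\Sigma\qquad\text{for all }b\in[b_0,\infty].
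\]
If $d=1$ and $\sigma^2(1)=\infty$, the same holds with $1$ in place of $\Sigma$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{min}
u'\bar V_Ju=\int_0^\infty\min_a\sum_{i\in J(t)}w_i(u'Z_i-a)^2\,\dd\Lambda_0(t).
\end{equation}
So $\bar V_J$ increases with $J$ and is superadditive over disjoint groups of subjects. For an integer $B$, let $\Xi_B$ be the matrix $\bar V_{J^B}$ computed from the first $B$ subjects of an infinite i.i.d.\ sequence. We claim that $B^{-1}\E[u'\Xi_Bu]\to\sigma^2(u)$ for every $u$. By \eqref{min}, this expectation is at most $\sigma^2(u)$.

For the lower bound, fix $t$ with $\p(T\ge t)>0$ and put
\[
F_b(a)=\E\left[\1_{\{T\ge t,\,|Z-z(t)|\le b\}}e^{\beta_0'Z}(u'Z-a)^2\right].
\]
For large finite $b$ this is a quadratic polynomial with positive leading coefficient. Apply the strong law to its coefficients. It shows that $B^{-1}$ times the integrand in \eqref{min} for $\Xi_B$ has lower limit at least $\sup_{b<\infty}\min F_b$, almost surely. If this supremum is smaller than some $y<\infty$, the nested compact sets $\{F_b\le y\}$ have a common point, and $\inf F_\infty\le y$ by monotone convergence. So the supremum equals $\inf F_\infty$, and Fatou's lemma proves the claim.

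By polarization, $B^{-1}\E\Xi_B\to\Sigma$. We can therefore fix $B$, and then $y$, such that $\E[\Xi_B\1_{\{\tr\Xi_B\le y\}}]\ge(1-\eta/2)B\Sigma$. In the scalar case with $\sigma^2(1)=\infty$, the claim gives this with $1$ in place of $\Sigma$. For $b\ge b_0=B$, superadditivity bounds $\bar V_{J^b}$ below by a sum of $\lfloor n/B\rfloor$ independent copies of this bounded matrix. Hoeffding's inequality for each entry completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ratio}]
Apply Lemma~\ref{info} with $z=\bar z$ and $\eta=1/2$. It gives $b_0$, $c_0>0$ and an event $\Omega_0$ with $\p(\Omega_0^c)\le Ke^{-cn}$, on which $\bar V_{J^{b_0}}\ge c_0nI$. Put $\delta=1/(2b_0)$.

\emph{Step 1: a fixed parameter.} Let $J=J^b$ with $b\in[b_0,\infty]$, and let $|h|\le\delta$. For $i\in J(t)$ write
\[
y_i=\log\frac{\pi_i(J(t);h)}{\pi_i(J(t))}=h'(Z_i-z(t))-a(t),
\]
where $a(t)$ does not depend on $i$. Take $\chi_i=e^{y_i/2}$ on $J(t)$ and $\chi_i=1$ elsewhere. We have $\sum_{J(t)}w_i\chi_i^2=\sum_{J(t)}w_i$ and $|1-e^{y/2}|\ge(|y|\wedge1)/3$. Therefore
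\[
\sum_{i\in J(t)}w_i(1-\chi_i)=\frac12\sum_{i\in J(t)}w_i(1-\chi_i)^2\ge\frac1{18}\sum_{i\in J^{b_0}(t)}w_i(|y_i|\wedge1)^2 .
\]
For $i\in J^{b_0}(t)$ we have $|h'(Z_i-z(t))|\le1/2$. Hence $|y_i|\wedge1\ge|h'(Z_i-z(t))-a^*|$, where $a^*$ is the point of $[-1/2,1/2]$ closest to $a(t)$. By \eqref{min}, the exponent in \eqref{super} is at least $h'\bar V_{J^{b_0}}h/18$. With $c_1=1\wedge(c_0/18)$, we obtain
\begin{equation}\label{hell}
\E\left[\1_{\Omega_0}e^{\ell_J(h)/2}\right]\le e^{-c_1n|h|^2}.
\end{equation}

\emph{Step 2: truncation at an exponentially high level.} Put
\[
x=n^{1/2}r\ge1,\qquad D=b_0e^{c_1x^2/(8d)},\qquad b=Dn^{1/2},\qquad J=J^b,
\]
and let $q_k=1-S(J_k)/S(R_k)$. The sum $\sum_kq_k$ and the number of $k$ with $i_k\notin J_k$ have the same compensator. Their common mean is $n\p(\Delta=1,|Z-\bar z(T)|>b)\le D^{-2}\tr\Sigma$. Also, by \eqref{min},
\[
\E|U_J|^2=\E\tr V_J=\E\tr\bar V_J\le n\tr\Sigma .
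\]
By Markov's inequality, the event
\[
\Omega_1=\Bigl\{i_k\in J_k\text{ for all }k,\quad \sum_kq_k\le\tfrac12,\quad |U_J|\le b,\quad \tr V_J\le b^2\Bigr\}
\]
has probability at least $1-5D^{-2}\tr\Sigma$.

On $\Omega_1$ we have $\pi_{i_k}(R_k;h)\le\pi_{i_k}(J_k;h)$, $\pi_{i_k}(R_k)=(1-q_k)\pi_{i_k}(J_k)$ and $\prod_k(1-q_k)\ge1/2$. Thus $\ell\le\ell_J+1$ everywhere. By \eqref{tilt} and Taylor's formula, also $\ell_J(g)\ge-1-e^2/2\ge-5$ for $|g|\le1/b$. Concavity now gives, on $\Omega_1$,
\begin{equation}\label{cone}
\ell_J(g)\ge\tfrac12\ell_J(h)+\tfrac12\ell_J(2g-h)\ge\tfrac12\ell(h)-3\qquad\text{whenever }|g-h/2|\le\frac1{2b}.
\end{equation}

\emph{Step 3: a union bound.} The sphere and the ball of radius $r/2$ each contain a $1/(2b)$-net with at most $(1+2rb)^d\le(3xD)^d$ points. Suppose that $\Omega_1$ and the event in the lemma both occur. By \eqref{cone}, either $\ell_J\ge-3$ at a point of the first net, or $\ell_J\ge x^2/2-3$ at a point of the second. By \eqref{hell} and $\E e^{\ell_J(g)}\le1$, the probability in the lemma is at most
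\[
Ke^{-cn}+5D^{-2}\tr\Sigma+(3xD)^d\left(e^{3/2-c_1x^2/4}+e^{3-x^2/2}\right).
\]
Since $D^d=b_0^de^{c_1x^2/8}$ and $x^2\le n$, this is bounded as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It is enough to prove \eqref{tail} for $1\le x\le\delta n^{1/2}$. Smaller $x$ are covered by increasing $K$. Larger $x\le n^{1/2}$ are covered by monotonicity, after replacing $c$ by $c\delta^2$.

Put $r=xn^{-1/2}$. Under (B2), the bound follows from \eqref{local} and Lemma~\ref{ratio}. If $d=1$ and $\sigma^2(1)=\infty$, Step 1 above applies with $z=0$ and $b=\infty$. Then \eqref{local} and \eqref{hell}, at $h=\pm r$, bound the probability by $Ke^{-cn}+2e^{-c_1x^2}$.

Finally, the expectation in the theorem is at most $1+K\int_0^{\sqrt n}cxe^{-cx^2/2}\,\dd x\le1+K$.
\end{proof}

The nets above are too large to give the exact exponent. For Theorem~\ref{sharp} we show instead that each subject with a large covariate costs only a constant factor, however large the covariate is.

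\begin{lemma}\label{large}
Let $\theta\in(0,1)$ and $b,r>0$ with $br\le1$. Put $J(t)=\{i\in R(t):|Z_i|\le b\}$, $H(t)=R(t)\setminus J(t)$, $\nu=\#\{i:|Z_i|>b\}$ and
\[
q_k(h)=\frac{S(H_k;h)}{S(R_k;h)},\qquad W=\sup_{|h|\le r}\Bigl\{\ell(h)-\ell_J(h)+\frac12\sumJ q_k(h)\Bigr\}.
\]
Then, with $K_0=300\cdot16^d/(1-\theta)$,
\[
\E\left[e^{\theta(W+\ell_J(g))}\mid\F_0\right]\le K_0^{\nu}\qquad\text{for every }g\in\R^d .
\]
\end{lemma}

\begin{proof}
If $\nu=0$, then $W=0$ and Jensen's inequality applies. Let $\nu\ge1$ and $\alpha=1-\theta$. We have $\ell=\ell_J+\ell_H+\ell_*$, where
\[
\ell_*(h)=\sumJ\log\frac{1-q_k(h)}{1-q_k}+\sumH\log\frac{q_k(h)}{q_k}.
\]
We dominate $\ell_*$ and $\ell_H$ separately, uniformly in $h$.

\emph{Step 1: which group fails.} Only indices $k$ with both $J_k$ and $H_k$ nonempty contribute to $\ell_*(h)+\frac12\sumJ q_k(h)$. Divide these indices into runs according to the value of $H_k$. The sets $H_k$ decrease, so there are at most $\nu$ runs. Only the last index of a run can have $i_k\in H_k$.

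Let $o_k(h)=S(H_k;h)/S(J_k;h)$, so that $q_k(h)=o_k(h)/(1+o_k(h))$. Let $O_k(h)$ be the sum of $o_j(h)$ over the indices $j\le k$ in the run of $k$. The factor $S(H_k;h)$ is constant along a run, so it cancels from $o_k(h)/O_k(h)$. For $|h|\le r$ we have $S(J_j;h)/S(J_j)\in[e^{-1},e]$, and thus
\[
o_k(h)/O_k(h)\le e^2o_k/O_k .
\]
Fix a run with last index $l$, and let $\iota=\1_{\{i_l\in H_l\}}$. With products taken over the run, the inequality $e^{-q/2}\ge1-q/2$ gives
\[
\prod_k(1+o_k(h))e^{-q_k(h)/2}\ge\prod_k\bigl(1+o_k(h)/2\bigr)\ge\max\{1,O_l(h)/2\}.
\]
So the factor that the run contributes to $\exp(\ell_*(h)+\frac12\sumJ q_k(h))$ is at most
\begin{equation}\label{run}
\Bigl(\frac{o_l(h)}{o_l}\Bigr)^{\iota}\prod_k\frac{(1+o_k)e^{q_k(h)/2}}{1+o_k(h)}\le2e^2\,O_l^{-\iota}\prod_k(1+o_k).
\end{equation}
The right side no longer depends on $h$.

For $k$ in a run, put $p_k=\frac\alpha4q_k^\alpha(o_k/O_k)^\theta\le\frac14$ and
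\[
\chi^*_k(i)=\begin{cases}(1-p_k)/(1-q_k)=(1-p_k)(1+o_k),&i\in J_k,\\[2pt] p_k/q_k=\frac\alpha4\bigl((1+o_k)/O_k\bigr)^\theta,&i\in H_k .\end{cases}
\]
For other $k$ put $\chi_k^*=1$. If $O_k\le1$, then $p_k\le\frac\alpha4o_kO_k^{-\theta}$. Within a run, these terms add up to at most $\frac\alpha4\int_0^1y^{-\theta}\,\dd y=\frac14$. If $O_k>1$, then $O_k\ge(1+o_k)/2$, so $o_k/O_k\le2q_k$ and $p_k\le\frac\alpha2q_k\le\frac\alpha2\log(1+o_k)$. Using $1-p_k\ge e^{-2p_k}$, we find that over each run
\[
\prod_k\chi_k^*(i_k)\ge\frac\alpha4\,e^{-1/2}\Bigl(O_l^{-\iota}\prod_k(1+o_k)\Bigr)^\theta .
\]
Combine this with \eqref{run} and multiply over the runs. Since $8e^{5/2}<100$,
\begin{equation}\label{group}
\sup_{|h|\le r}\exp\Bigl(\theta\ell_*(h)+\frac\theta2\sumJ q_k(h)\Bigr)\le(100/\alpha)^\nu\prod_{\text{all }k}\chi_k^*(i_k).
\end{equation}

\emph{Step 2: which large subject fails.} Call two values of $h$ equivalent if they satisfy the same inequalities among
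\[
(\beta_0+h)'(Z_j-Z_i)\le\log(l/\nu),\qquad |Z_i|>b,\quad |Z_j|>b,\quad l=1,\dots,\nu^2 .
\]
These are $\nu^4$ affine inequalities on $\R^d$. The usual count for hyperplane arrangements gives at most $\sum_{j\le d}\binom{\nu^4}{j}\le(\nu^4+1)^d\le16^{d\nu}$ classes. The classes are determined by $\F_0$, on which we condition. Choose a representative $\tilde h$ in each.

Let $h$ be equivalent to $\tilde h$, and let $i\in H_k$. Recall that $1/\pi_i(H_k;h)=\sum_{j\in H_k}e^{(\beta_0+h)'(Z_j-Z_i)}$. If some term exceeds $\nu$, then $\pi_i(H_k;h)\le1/\nu$. Otherwise each term increases by at most $1/\nu$ when $h$ is replaced by $\tilde h$, so that
\[
1/\pi_i(H_k;\tilde h)\le1/\pi_i(H_k;h)+1\le2/\pi_i(H_k;h).
\]
In both cases $\pi_i(H_k;h)\le3\tilde\pi_i(H_k)$, where $\tilde\pi_i(H_k)=\frac23\pi_i(H_k;\tilde h)+\frac1{3\#H_k}$ is a probability vector. At most $\nu$ large subjects fail, so
\begin{equation}\label{within}
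e^{\ell_H(h)}\le3^\nu\prod_{k:\,i_k\in H_k}\frac{\tilde\pi_{i_k}(H_k)}{\pi_{i_k}(H_k)} .
\end{equation}

\emph{Step 3: combining the bounds.} For each representative, define
\[
\chi_i(t_k)=\chi_k^*(i)\times\begin{cases}\bigl(\pi_i(J_k;g)/\pi_i(J_k)\bigr)^\theta,&i\in J_k,\\[2pt] \bigl(\tilde\pi_i(H_k)/\pi_i(H_k)\bigr)^\theta,&i\in H_k .\end{cases}
\]
By Jensen's inequality, the second factor has mean at most one under $\pi(J_k)$ and under $\pi(H_k)$. So the mean of $\chi$ under $\pi(R_k)$ is at most $(1-p_k)+p_k=1$ when both groups are nonempty, and at most one otherwise. Thus $\chi$ is admissible. By \eqref{group} and \eqref{within}, $e^{\theta(W+\ell_J(g))}$ is at most $(300/\alpha)^\nu$ times the sum of $\prod_k\chi_{i_k}(t_k)$ over the representatives. Taking conditional expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Replacing $Z$ by $\Sigma^{-1/2}Z$ and $\beta$ by $\Sigma^{1/2}\beta$, we may assume that $\Sigma=I$. Put $\eta=\epsilon/12$. Let $x\ge1$, $r=xn^{-1/2}\le\delta$ and $b=\eta/r$, where $\delta$ will be chosen small depending on $\eta$. We use the notation of Lemma~\ref{large}, with $\theta=1-\eta$.

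\emph{Step 1: the observed information.} Let $\kappa=4(1+\E|Z|^2)$ and
\[
\Omega=\{(1-4\eta)nI\le V_J\le\kappa nI\}.
\]
We show that $\p(\Omega^c)\le Ke^{-x^2}$. Put $s_k=\sum_{j\in J_k}\pi_j(J_k)|Z_j|^2\ge\tr v(J_k)$ and $\zeta=\sum_i|Z_i|^2\1_{\{|Z_i|\le b\}}$. On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. By the first inequality, the multiplier equal to $\exp(r^2s_k/2-r^2|Z_i|^2)$ on $J_k$ and to $1$ on $H_k$ is admissible. Hence $\E\exp(r^2\tr V_J/2-r^2\zeta)\le1$. By the second inequality, $\E e^{r^2\zeta}\le\exp(2x^2\E|Z|^2)$. The Cauchy--Schwarz inequality gives $\E\exp(r^2\tr V_J/4)\le\exp(x^2\E|Z|^2)$, and so
\[
\p(\tr V_J>\kappa n)\le e^{-x^2}.
\]

For the lower bound, fix a unit vector $u$ and put $y(t)=r^2u'v(J(t))u/\eta\le\eta$. Use \eqref{super} with $\chi_i=e^{-y(t)}$ on $J(t)$ and $\chi_i=1$ elsewhere. Since $1-e^{-y(t)}\ge(1-\eta)y(t)$,
\[
\E\exp\Bigl(\frac{r^2}\eta\bigl[(1-\eta)u'\bar V_Ju-u'V_Ju\bigr]\Bigr)\le1 .
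\]
Thus $u'V_Ju\ge(1-\eta)u'\bar V_Ju-\eta n$ outside an event of probability at most $e^{-x^2}$. Apply Lemma~\ref{info} with $z=0$, and take $\delta$ so small that $\eta/\delta\ge b_0$ and $\delta^2\le c$. Then $u'V_Ju\ge(1-3\eta)n$ with probability at least $1-Ke^{-x^2}$. When $\tr V_J\le\kappa n$, the map $u\mapsto u'V_Ju$ is $2\kappa n$-Lipschitz on the unit sphere. A union bound over a fixed $\eta/(2\kappa)$-net completes the step.

\emph{Step 2: an upper bound for the likelihood ratio.} Let
\[
M=\sup_{|h|\le r}\Bigl\{\ell(h)+\frac12\sumJ q_k(h)\Bigr\}\le W+\sup_{|h|\le r}\ell_J(h).
\]
Let $\Gamma$ consist of the points of norm at most $2r$ in the cubic lattice with spacing $r(\eta/(\kappa d))^{1/2}$. Its cardinality does not depend on $r$ or $n$. Every $h$ with $|h|\le r$ lies in a lattice cube with vertices in $\Gamma$, and some vertex $g$ satisfies $(g-h)'\nabla\ell_J(h)\ge0$. On $\Omega$, \eqref{tilt} gives $-\nabla^2\ell_J\le e^{4\eta}V_J\le2\kappa nI$ on the ball of radius $2r$. Therefore $\ell_J(g)\ge\ell_J(h)-\eta x^2$, and on $\Omega$
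\[
M\le\eta x^2+\max_{g\in\Gamma}\{W+\ell_J(g)\}.
\]
By (B3), $b^2\p(|Z|>b)\to0$ as $b\to\infty$. So for small $\delta$,
\[
\E K_0^\nu\le\exp\bigl(nK_0\p(|Z|>b)\bigr)=\exp\bigl(x^2\eta^{-2}K_0b^2\p(|Z|>b)\bigr)\le e^{\eta x^2}.
\]
Lemma~\ref{large} and Markov's inequality now give, for all $y>0$,
\begin{equation}\label{Mtail}
\p(\Omega\cap\{M\ge y\})\le K\exp\bigl(-(1-\eta)y+2\eta x^2\bigr).
\end{equation}

\emph{Step 3: a large error forces a large ratio.} Suppose that $\Omega$ occurs and $|\hat\beta_n-\beta_0|\ge r$. By \eqref{local}, some $h$ with $|h|=r$ maximizes $\ell$ over the ball. The concave function $\phi(s)=\ell(sh)$ is then nondecreasing and nonnegative on $[0,1]$. In particular, $\sumJ q_k(sh)\le2M$ for these $s$. The decomposition of variance gives $v(R_k;sh)\ge(1-q_k(sh))v(J_k;sh)$, and we have $h'v(J_k;sh)h\le\eta^2$. Together with \eqref{tilt}, this yields
\[
-\phi''(s)\ge e^{-2\eta}h'V_Jh-\eta^2\sumJ q_k(sh)\ge(1-6\eta)x^2-2\eta^2M .
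\]
Consequently
\[
M\ge\phi(1)-\phi'(1)=-\int_0^1s\phi''(s)\,\dd s\ge\tfrac12(1-6\eta)x^2-\eta^2M,
\]
so $M\ge(1-7\eta)x^2/2$. By \eqref{Mtail} and Step 1, $\p(|\hat\beta_n-\beta_0|\ge r)\le Ke^{-(1-12\eta)x^2/2}$. This is \eqref{sharptail}; the range $x<1$ is covered by increasing $K$.

\emph{Step 4: convergence of expectations.} Asymptotic normality follows by the argument of Hjort and Pollard (1993), whose conditions we now check. By (B3), $m_n=\max_i|Z_i|=o_p(n^{1/2})$. By \eqref{min},
\[
\bar V_R\le\sum_i\int_0^\infty(Z_i-\bar z)(Z_i-\bar z)'\,\dd A_i ,
\]
a sum of i.i.d.\ matrices with mean $I$. Together with Lemma~\ref{info}, this shows that $\bar V_R/n\to I$ in probability.

Thus $n^{-1/2}U_R$ is a stochastic integral whose predictable variation tends to $I$ and whose integrands are bounded by $2m_nn^{-1/2}=o_p(1)$. By Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1, after mapping $[0,\infty]$ onto $[0,1]$), it converges in law to $N(0,I)$. For a unit vector $u$, the martingale with terminal value $u'(V_R-\bar V_R)u/n$ has predictable variation at most $m_n^2u'\bar V_Ru/n^2=o_p(1)$. Lenglart's inequality gives $V_R/n\to I$ in probability. By \eqref{tilt}, for each fixed $u\in\R^d$,
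\[
\ell(n^{-1/2}u)=n^{-1/2}u'U_R-\tfrac12|u|^2+o_p(1).
\]
For a concave process, such a pointwise expansion with a tight linear coefficient implies that the maximizer is $n^{-1/2}U_R+o_p(1)$ (Hjort and Pollard, 1993, Basic Corollary). Hence $n^{1/2}(\hat\beta_n-\beta_0)\to\xi$ in law.

Given $a<1/2$, apply \eqref{sharptail} with $(1-\epsilon)/2>a$. It gives the uniform integrability needed for convergence of the expectations. If $f$ grows polynomially, changing the event to $\{|\hat\beta_n|\le n\}$ changes the expectation by at most a power of $n$ times $Ke^{-cn}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
\emph{Step 1: the model.} The law of $(Z,C)$ is discrete and is built in layers. In layer $0$, $C=1$ and $Z$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$, where the $e_j$ are the coordinate vectors. Layer $l\ge1$ depends on two integers $m=m_l$ and $n_l$. With $\rho=(n_l\log m)^{1/2}$, its covariate values are
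\[
z_a=2m^4\rho\,\bigl(1,\tfrac am,(\tfrac am)^2,(\tfrac am)^3,(\tfrac am)^4,0,\dots,0\bigr)',\qquad 1\le a\le m,
\]
\[
z_{ab}=\tfrac12(z_a+z_b)-\rho e_5,\qquad 1\le a<b\le m .
\]
Each $z_a$ has probability $m^2/n_l$, each $z_{ab}$ has probability $m/n_l$, and $C=m^{-3}$ in this layer. The layer has mass at most $2m^3/n_l$, and its points have norm at most $6m^4\rho$.

Put $n_0=1$, and let $B_l\ge1$ be the largest norm in the layers before $l$. Choose $m_l\ge64$ with $\log m_l\ge lB_l^4$. Then choose $n_l>n_{l-1}$ so large that
\[
\rho\ge68B_l,\qquad \frac{2m^3}{n_l}\le\frac{2^{-l-1}}{n_{l-1}},\qquad \frac{2m^3}{n_l}\,\omega(6m^4\rho)\le2^{-l}.
\]
The last requirement can be met because $\omega(t)=o(t^2)$. Layer $0$ receives the remaining mass, which is at least $1/2$. Let $X$ be standard exponential and independent of $(Z,C)$.

Then $\E\,\omega(|Z|)<\infty$, and layer $0$ ensures (B1) and $\p(T=1)>0$. With probability tending to one, for each value $z$ of layer $0$, some subject with covariate $z$ fails while one with covariate $-z$ is at risk. In that case $L(\beta)\le\exp(-2\max_j|\beta'e_j|)$, and $\hat\beta_n$ exists by \eqref{local}.

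\emph{Step 2: an event of probability above $1/10$.} Take $n=n_l$ and $B=B_l$. Let $J(t)$ be the subjects at risk from layers before $l$, and $H(t)$ those from layer $l$. Consider the following conditions.
\begin{itemize}
\item[(i)] No subject comes from a later layer.
\item[(ii)] Each $z_a$ occurs at least $m^2/2$ times, and each $z_{ab}$ at most $2m$ times.
\item[(iii)] $|U_J|\le\rho/170$.
\item[(iv)] Exactly one subject of layer $l$ is observed to fail, and its covariate is one of the $z_{ab}$.
\end{itemize}
Condition (i) fails with probability at most $2^{-l}$. By Chernoff's bounds, (ii) fails with probability at most $me^{-m^2/8}+m^2e^{-m/3}$. Since $\E|U_J|^2=\E\tr V_J\le nB^2$, (iii) fails with probability at most $170^2B^2/\log m$. All three bounds tend to zero as $l\to\infty$.

A given subject is an observed failure with covariate among the $z_a$ with probability $p_1\sim1/n$, and among the $z_{ab}$ with probability $p_2\sim1/(2n)$. So (iv) has probability $np_2(1-p_1-p_2)^{n-1}\to\frac12e^{-3/2}>1/10$.

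\emph{Step 3: the score has no zero near the origin.} Assume (i)--(iv), and let $z_{ab}$ be the covariate in (iv). Let $u$ be the vector of coefficients, in increasing degree and padded with zeros, of the polynomial
\[
s\mapsto-(s-a/m)^2(s-b/m)^2-1/(4m^4).
\]
Then $|u|\le17$ and $u'e_5=-1$. Also $u'z_a=u'z_b=-\rho/2$, and $u'z_j\le-5\rho/2$ for $j\notin\{a,b\}$. It follows that $u'z_{ab}=\rho/2$, while $u'z\le-\rho/2$ at every other point $z$ of layer $l$.

Let $|h|\le r=\rho/(200nB^2)$. Then $\rho|h|\le\frac12\log m$, so
\[
e^{h'z_{ab}}\le m^{1/2}\bigl(e^{h'z_a}+e^{h'z_b}\bigr)/2 .
\]
If $H_k$ is nonempty, then $t_k\le m^{-3}$, and by (iv) all subjects with covariate $z_a$ or $z_b$ are at risk. By (ii), the subjects with covariate $z_{ab}$ then have total weight at most $2m^{-1/2}\le1/4$ under $\pi(H_k;h)$. Hence
\[
u'\mu(H_k;h)\le-\rho/4\le-17B\le u'\mu(J_k;h)\le17B\le\rho/4 .
\]
At each failure from an earlier layer, therefore, $u'\mu(R_k;h)\le u'\mu(J_k;h)$. The single failure from layer $l$ contributes at least $\rho/2-\rho/4$ to $u'\nabla\ell(h)=\sum_ku'(Z_{i_k}-\mu(R_k;h))$. Since $0\le-\nabla^2\ell_J\le nB^2I$,
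\[
u'\nabla\ell(h)\ge\frac\rho4+u'\nabla\ell_J(h)\ge\frac\rho4-17\bigl(|U_J|+nB^2r\bigr)\ge\rho\Bigl(\frac14-\frac1{10}-\frac{17}{200}\Bigr)>0 .
\]
Thus $n^{1/2}|\hat\beta_n|>n^{1/2}r=(\log m)^{1/2}/(200B^2)\ge l^{1/2}/200$. Letting $l\to\infty$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{breslow}]
Choose $b$ with $\p(T\ge\tau,|Z|\le b)>0$, and let $J(t)=\{i\in R(t):|Z_i|\le b\}$. By Hoeffding's inequality there is $c_2>0$ such that $S(J(\tau))\ge c_2n$ with probability at least $1-e^{-cn}$. Let $n^{-1/2}\le r\le\delta$, where $\delta\le1\wedge b^{-1}$ is as small as Lemma~\ref{ratio} requires. Put $\hat h=\hat\beta_n-\beta_0$. By that lemma and \eqref{local}, with probability at least $1-Ke^{-cnr^2}$,
\begin{equation}\label{good}
|\hat h|<r,\qquad \ell(\hat h)<nr^2,\qquad S(J(\tau))\ge c_2n .
\end{equation}
We work on this event.

Let $\varepsilon_k$ be the total variation distance between $\pi(R_k;\hat h)$ and $\pi(R_k)$. Their Hellinger affinity is
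\[
\rho_k=\sum_{i\in R_k}\bigl(\pi_i(R_k;\hat h)\pi_i(R_k)\bigr)^{1/2}=\frac{S(R_k;\hat h/2)}{(S(R_k;\hat h)S(R_k))^{1/2}} .
\]
We have $\varepsilon_k^2\le1-\rho_k^2\le-2\log\rho_k$. Since $\hat h$ maximizes $\ell$,
\[
\sum_k\varepsilon_k^2\le-2\sum_k\log\rho_k=2\ell(\hat h/2)-\ell(\hat h)\le\ell(\hat h)<nr^2 .
\]
There are at most $n$ failures, so $\sum_k\varepsilon_k\le nr$.

For $t_k\le\tau$, put $p_k(h)=S(J_k;h)/S(R_k;h)\in[0,1]$. This is the mass of $J_k$ under $\pi(R_k;h)$, so $|p_k(\hat h)-p_k(0)|\le\varepsilon_k$. Also $|S(J_k)/S(J_k;\hat h)-1|\le e^{rb}-1\le2rb$. Hence
\[
\Bigl|\frac1{S(R_k;\hat h)}-\frac1{S(R_k)}\Bigr|=\frac1{S(J_k)}\Bigl|p_k(\hat h)\frac{S(J_k)}{S(J_k;\hat h)}-p_k(0)\Bigr|\le\frac{2rb+\varepsilon_k}{c_2n}.
\]
Summing over $k$ shows that $\Lambda_n(t)$ is within $(2b+1)r/c_2$ of $\sum_{t_k\le t}1/S(R_k)$, for all $t\le\tau$.

On the event \eqref{good}, the difference $\sum_{t_k\le t}1/S(R_k)-\Lambda_0(t)$ coincides on $[0,\tau]$ with the martingale
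\[
Q(t)=\sum_i\int_0^{t\wedge\tau}\frac{\1_{\{S(R(s))\ge c_2n\}}}{S(R(s))}\,\dd(N_i-A_i)(s).
\]
Its jumps are at most $a=1/(c_2n)$. Its predictable variation is at most $y=\Lambda_0(\tau)/(c_2n)$, which is finite because $\p(T\ge\tau)>0$. For a martingale with these two bounds, Bernstein's inequality (van de Geer, 1995, Lemma 2.1) states that
\[
\p\Bigl(\sup_t|Q(t)|\ge r\Bigr)\le2\exp\Bigl(-\frac{r^2}{2(y+ar)}\Bigr),
\]
and here the right side is at most $2e^{-cnr^2}$. With $K_1=1+(2b+1)/c_2$, we conclude that
\[
\p\Bigl(\sup_{t\le\tau}|\Lambda_n(t)-\Lambda_0(t)|\ge K_1r\Bigr)\le Ke^{-cnr^2},\qquad n^{-1/2}\le r\le\delta .
\]
Put $x=K_1n^{1/2}r$ and extend the range of $x$ as in the proof of Theorem~\ref{main}.
\end{proof}

\noindent BIBLIOGRAPHY
\vskip 3mm

Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993), {\it Statistical Models Based on Counting Processes}. Springer, New York.

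Andersen, P. K. and Gill, R. D. (1982), Cox's regression model for counting processes: a large sample study. {\it Ann. Statist.}, {\bf 10}, 1100--1120.

Barnes, L. P. and Dytso, A. (2026), Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator. arXiv:2605.07107.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026), Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Cox, D. R. (1972), Regression models and life-tables. {\it J. Roy. Statist. Soc. Ser. B}, {\bf 34}, 187--220.

Cox, D. R. (1975), Partial likelihood. {\it Biometrika}, {\bf 62}, 269--276.

Durot, C. and Musta, E. (2019), Results on standard estimators in the Cox model. arXiv:1908.07456.

Dzhaparidze, K. and Valkeila, E. (1990), On large deviation probabilities for the maximum likelihood estimators. In {\it Probability Theory and Mathematical Statistics}, Vol. 1, VSP/Mokslas, 285--292.

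Gale, D. (1963), Neighborly and cyclic polytopes. {\it Proc. Sympos. Pure Math.}, {\bf 7}, 225--232.

Hjort, N. L. and Pollard, D. (1993), Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013), Oracle inequalities for the lasso in the Cox model. {\it Ann. Statist.}, {\bf 41}, 1142--1165.

Ibragimov, I. A. and Has'minskii, R. Z. (1981), {\it Statistical Estimation: Asymptotic Theory}. Springer, New York.

Kuchibhotla, A. K. (2018), Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Negri, I. and Nishiyama, Y. (2017), Moment convergence of $Z$-estimators. {\it Stat. Inference Stoch. Process.}, {\bf 20}, 387--397. See also arXiv:1206.6961.

Radavicius, M. (1984), On probabilities of large and moderate deviations for maximum likelihood estimates. {\it J. Soviet Math.}, {\bf 25}, 1208--1219.

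Tsiatis, A. A. (1981), A large sample study of Cox's regression model. {\it Ann. Statist.}, {\bf 9}, 93--108.

van de Geer, S. (1995), Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. {\it Ann. Statist.}, {\bf 23}, 1779--1801.

\end{document}
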